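# Learning Orthonormal Two-Layer ReLU Networks beyond NTK Is Hard for Nearly Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the target network $f^\star(x)=\frac1d\|W^\star x\|_1$, where $W^\star\in\mathbb R^{d\times d}$ is orthogonal. For Gaussian inputs, Li, Ma and Zhang proved that gradient descent reaches loss $o(1/d)$ in polynomial time, whereas kernels of polynomial size have loss $\Omega(1/d)$. We show that this separation does not survive a small change of the input distribution, even with exact labels. We construct isotropic sub-Gaussian inputs at KL divergence $O(K)$ from the Gaussian on which every statistical query algorithm needs complexity $d^{\Omega(K^{2/3})}$ to reach loss $c/d$. Polynomial kernels match this bound for $\log^{3/2}d\le K\le d^{1/4}$. We also construct strongly log-concave inputs, with density within an absolute constant factor of the Gaussian, on which population gradient descent stays at loss $\Omega(1/d)$ forever, for every width from $d^3$ to $e^{cd}$.

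## 1 Introduction

Many proofs that neural networks outperform kernel methods assume Gaussian inputs. The assumption gives a closed form for the loss, and one hopes that the conclusions persist for similar distributions. For a single ReLU neuron they do (Yehudai and Shamir, 2020).

Li, Ma and Zhang (2020), henceforth LMZ, proved such a separation for a target with $d$ orthonormal neurons and positive output weights. Kernels of polynomial size stop at loss $\Omega(1/d)$, and truncated gradient descent reaches $O(d^{-1-Q})$ for a constant $Q>0$. Their analysis is built on the invariance of the data under sign flips of the target's coordinates. Since the target is convex and perfectly conditioned, it is natural to expect the result to extend to nearly Gaussian inputs with the same invariance.

In this work, we show that it does not. The part of the target that no radial function explains has variance only $\Theta(1/d)$, and it is spread evenly over $d$ directions. We can therefore conceal it by changing the law of each coordinate by about $d^{-1/2}$. The total change is bounded independently of the dimension.

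### 1.1 Setup and Main Result

Let $\gamma=\mathcal N(0,I_d)$. We call a function or distribution *symmetric* if it is invariant under permutations and sign flips of the coordinates. Given a symmetric distribution $\mathcal D$ and an orthogonal matrix $W^\star$ with rows $w_i^\star$, the input $x$ is drawn so that $W^\star x\sim\mathcal D$. Its label is

$$f^\star(x)=\frac1d\sum_{i=1}^d|\langle w_i^\star,x\rangle| .$$

The learner may know $\mathcal D$, but not $W^\star$. The loss of a predictor is $L(f)=\mathbb E(f(x)-f^\star(x))^2$. For $\mathcal D=\gamma$, this is the model of LMZ with equal output weights. We write $\rho=d\mathcal D/d\gamma$.

A *statistical query* (SQ) with tolerance $\tau$ is a $[-1,1]$-valued function of the input and the label. An oracle returns its expectation with an adversarial error of at most $\tau$ (Kearns, 1998).

**Theorem 1.1 (Main result).** *There are absolute constants $c,C>0$ such that, for all large $d$ and every even $2\le k\le d^{1/6}$, some symmetric distribution $\mathcal D$ has the following properties.*

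*(a) Its moments of degree at most $k$ equal those of $\gamma$.*

*(b) It satisfies $\mathrm{KL}(\mathcal D\|\gamma)\le Ck^{3/2}$ and $\rho\le e^{Ck^{5/2}}$. Moreover, $\mathbb E_{\mathcal D}\langle v,x\rangle^{2j}\le (Cj)^j$ for every unit vector $v$ and every $j\ge1$.*

*(c) Let $W^\star$ be uniformly random. There is an oracle of tolerance $d^{-k/10}$ against which every algorithm making at most $d^{k/10}$ queries outputs a predictor with loss at least $c/d$, with probability at least $1-2d^{-k/10}$.*

The queries may depend on the label arbitrarily, and the predictor need not be a network. A constant predictor has loss $O(1/d)$ on our distributions, so the loss bound has the largest possible order. Any bound on $\rho$ that tends to infinity, however slowly, permits super-polynomial hardness. KL divergence $d^{\epsilon}$ permits hardness $\exp(d^{\Omega(\epsilon)})$.

The dependence on the divergence is optimal, and a kernel method attains it.

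**Proposition 1.2 (Matching upper bound).** *Fix $\varepsilon>0$, and let $\mathcal D$ satisfy (b) with $k\le d^{1/6}$. Regression on the monomials of degree at most $D=O_\varepsilon(k+\log d)$ reaches loss $\varepsilon/d$, using $d^{O(D)}$ queries of tolerance $d^{-O(D)}$.*

Put $K=k^{3/2}$. For $\log^{3/2}d\le K\le d^{1/4}$, the SQ complexity of reaching loss below $c/d$ on the class (b) is therefore $d^{\Theta(K^{2/3})}$. In the worst case over this class, learning features improves on a fixed kernel by at most a constant factor in the exponent.

**Algorithm.** Our second theorem concerns the algorithm of LMZ itself. Its learner is

$$f_W(x)=\frac1m\sum_{j=1}^m\|w_j\|\,\mathrm{ReLU}(\langle w_j,x\rangle),$$

initialized with independent $w_j\sim\mathcal N(0,I/d)$. With $\hat L$ the empirical loss on $N$ samples, step $t$ is

$$w_j\leftarrow w_j-\eta\,\mathbf 1\{\|w_j\|^2\le1/\lambda_t\}\;m\nabla_{w_j}\hat L(W).\tag{1.1}$$

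The factor $m$ only rescales $\eta$. Setting $1/\lambda_t=\infty$ gives plain gradient descent.

**Theorem 1.3 (Gradient descent is trapped).** *There are absolute constants $c,C>0$ such that, for all large $d$, there is a symmetric $\mathcal D$ with Lebesgue density $e^{-U}$ satisfying*

$$1/C\le\rho\le C,\qquad \tfrac12I\preceq\nabla^2U\preceq CI,$$

*for which the following holds. Let $d^3\le m\le e^{cd}$, $\eta\le c$, $N\ge d^7$, and $1/\lambda_t\ge C$ for all $t$. With probability $1-o(1)$, all iterates of (1.1) with $t\le N/(\eta d^7)$ satisfy*

$$L(f_{W_t})\ge c/d\qquad\text{and}\qquad\max_{i,j}\frac{|\langle w_j,w_i^\star\rangle|}{\|w_j\|}\le\frac1{10}.$$

*If the population loss replaces $\hat L$, this holds for all $t\ge0$.*

The schedule of LMZ has $\eta t=O(d^2)$, so $N\ge d^{10}$ covers its entire run. This failure is specific to the algorithm: a fourth-order tensor method recovers $W^\star$ from the same distribution (Remark B.6).

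### 1.2 Related Work

**Positive networks with Gaussian inputs.** Ge, Lee and Ma (2018) expressed the loss as a sum of tensor decomposition objectives, which LMZ then analyzed under gradient descent. Ren et al. (2025) describe SGD sharply for orthogonal targets with higher information exponent. Positive combinations of ReLUs are now learnable in polynomial time without orthogonality (Diakonikolas et al., 2026; Zheng, 2026). Zheng lists non-Gaussian inputs as an open direction. Theorem 1.1 limits every such extension in the SQ model.

**Lower bounds for shallow networks.** The Gaussian lower bounds of Diakonikolas et al. (2020) and Goel et al. (2020) use cancellation between signed output weights and apply to correlational queries. Chen et al. (2022) handle general queries and exact labels with two hidden layers. Li, Zadik and Zampetakis (2024) use signed weights, biases and label noise. Shamir (2018) shows that natural targets can be hard for invariant algorithms, using distributions inherited from worst-case problems. Our target has equal positive weights, orthonormal neurons and no biases, and our inputs can have constant divergence from the Gaussian.

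**Moment matching.** Deriving SQ bounds from matched moments is due to Diakonikolas, Kane and Stewart (2017). Damian et al. (2024) match moments conditionally on the label for single-index models. Diakonikolas et al. (2023) allow singular distributions on a low-dimensional hidden subspace. Lemma A.4 is a spherical analogue of their result; see Joshi et al. (2025) for a related use of spherical harmonics. The new ingredient here is the construction of moment-matching measures on level sets of the $\ell_1$ norm, at the optimal divergence.

**Gradient descent beyond Gaussian inputs.** Bruna, Pillaud-Vivien and Zweig (2023) prove that SGD for single-index models with information exponent at most two tolerates approximately Gaussian inputs. Spurious local minima are known for orthonormal targets (Safran and Shamir, 2018) and, for a constructed target, at arbitrary over-parametrization (Zimmermann et al., 2026). Boursier and Flammarion (2024) prove failure from small initialization on a small dataset. Theorem 1.3 gives failure from standard initialization, for a loss that is everywhere within a constant factor of the Gaussian loss.

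**Organization.** Section 2 collects standard facts. Sections 3 and 4 outline the two constructions. Appendices A, B and C prove Theorem 1.1, Theorem 1.3 and Proposition 1.2.

## 2 Preliminaries

**Hermite expansions.** Let $h_j$ be the orthonormal Hermite polynomials and $\sigma_j$ the Hermite coefficients of ReLU. Every even coefficient is nonzero, and $\sum_jj\sigma_j^2<\infty$. The even coefficients of $|x|$ are $2\sigma_j$. We put $\mu=\sqrt{2/\pi}$.

**Polynomials on the sphere.** A probability measure on a centered sphere is a *$k$-design* if it agrees with the uniform measure on polynomials of degree at most $k$. Let $G_\ell$ be the Gegenbauer polynomial for $S^{d-1}$, normalized by $G_\ell(1)=1$. If $\phi\in L^2(S^{d-1})$ has harmonic components $\phi_\ell$ and $W$ is a uniform orthogonal matrix, then

$$\mathbb E_W[\phi(W\theta)\phi(W\theta')]=\sum_\ell\|\phi_\ell\|^2G_\ell(\langle\theta,\theta'\rangle),\qquad G_\ell(t)=\mathbb E\big(t+i\omega\sqrt{1-t^2}\big)^\ell.\tag{2.1}$$

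Here $\omega$ is a coordinate of a uniform point of $S^{d-2}$ (Atkinson and Han, 2012, Chapter 2). For a polynomial $p$ of degree at most $k$ and $r\ge2$, hypercontractivity on the sphere (Beckner, 1992) gives

$$\|p\|_r\le(r-1)^{k/2}\|p\|_2.\tag{2.2}$$

**Notations.** Unmarked expectations over $x$ are standard Gaussian. The constants $c,C>0$ may change between lines, and $d$ is always sufficiently large. We take $W^\star=I$ except when averaging over it.

## 3 Overview of the Statistical Query Lower Bound

Put $r(x)=|x|-\mu$, $Y=\sum_ir(x_i)$ and $S=\sum_i(x_i^2-1)$. The pair $(Y,S)$ determines the label and the norm of the input. It suffices to make the input a $k$-design conditionally on $(Y,S)$, while letting $Y$ vary on the scale $\sqrt d$.

**Moving the label.** We find a bounded function $q$ that is orthogonal to low-degree polynomials and has $\mathbb E[qr]=1$. The product density $g_z=\prod_i(1+zq(x_i))$ preserves low moments and shifts the mean of $Y$ by $dz$. A shift of $\sqrt d$ costs divergence at most $\mathbb Eq^2=O(k^{3/2})$. This is the source of the exponent $2/3$.

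**Conditioning on the label.** Averaging $g_z$ over $z$ makes the conditional moments approximately right. However, an inverse polynomial error would still reveal $W^\star$. We therefore weight the average by

$$J_z(x)=\sum_i\frac{q(x_i)r(x_i)}{1+zq(x_i)}.$$

With this weight, the Fourier integral for the conditional moments contains a logarithmic derivative. Its one nearby pole gives the desired moments, and the remainder is exponentially small in $k$. A bounded correction then removes the remainder exactly.

## 4 Overview of the Gradient Descent Lower Bound

Gradient descent first fits the best multiple of $\|x\|$. A neuron with direction $\theta$ then moves in a potential whose leading terms are $v_2\sum_i\theta_i^4+v_3\sum_i\theta_i^6$. For Gaussian inputs both coefficients are negative, so large coordinates grow. This drives the lottery-ticket stage of LMZ.

**Reversing the potential.** Each coefficient is proportional to the covariance of two normalized sums over the coordinates. Reducing the variance of a third such sum can reverse both covariances. We do this with a bounded tilt, obtaining $v_2\approx\varepsilon/d$ and $v_3\ge c/d$.

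**Confining the neurons.** The sixth-order term creates an inward force of order $1/d$ on the boundary of a region of dense directions. Inside this region, the loss can fall only $O(\varepsilon/d^2)$ below that of the radial fit. Since the loss does not increase, the network stays within $O(\sqrt\varepsilon/d)$ of that fit. For small $\varepsilon$, interactions between neurons cannot overcome the inward force. This argument needs no comparison with an infinite-width trajectory, so it holds for all time.

## 5 Conclusions and Discussions

The advantage over kernels found by LMZ requires more than symmetric, nearly Gaussian inputs. A constant change of density can defeat their algorithm, and a slowly growing change can defeat all efficient SQ algorithms.

Both constructions align the input distribution with the unknown target basis. The distribution in Theorem 1.1 has no lower bound on its density, and we do not know whether SQ hardness holds for the class of distributions in Theorem 1.3. Theorem 1.1 also does not constrain methods outside the SQ model, such as lattice reduction.

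## A Proof of the Statistical Query Lower Bound

We state four lemmas, deduce Theorem 1.1, and then prove the lemmas.

**Lemma A.1 (One coordinate).** *There is an even function $q$, supported on $|x|\le C\sqrt k$, that is orthogonal under $\mathcal N(0,1)$ to all polynomials of degree less than $24k$ and satisfies*

$$\mathbb E[q(x)|x|]=1,\qquad\|q\|_\infty\le Ck,\qquad\mathbb Eq^2\le Ck^{3/2}.$$

Use this $q$ in the definitions of Section 3, and put

$$z_0=A\sqrt{k/d},\qquad F(x)=\int_{-z_0}^{z_0}g_z(x)J_z(x)\,dz.$$

Here $A$ is a large constant. Other constants do not depend on $A$ until we fix it in Section A.3. Since $kz_0=O(Ad^{-1/4})$, we have $1+zq\in[1/2,3/2]$ for $|z|\le z_0$. We write $\mathbb E_z$ and $\mathbb P_z$ for the product law $g_z\gamma$ and its one-dimensional factors.

For integrable $\Phi$, let $[\Phi](y,s)$ be the density of the image of the measure $\Phi\gamma$ under $(Y,S)$. Let $[\Phi](s)$ be the density of its image under $S$.

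**Lemma A.2 (Approximate matching).** *For $|y|\le\sqrt d$ and every polynomial $p$ of degree at most $4k$,*

$$\big|[Fp](y,s)-[p](s)\big|\le d^{-1/2}e^{-cA^2k}\|p\|_{L^2(\gamma)}.$$

**Lemma A.3 (Exact matching).** *There is a symmetric distribution $\mathcal D'$ under which $x$ is a $k$-design conditionally on $(Y,S)$. The pair $(Y,S)$ is supported in $[-\sqrt d,\sqrt d]^2$ and has density at most $C/d$. For some $M\le e^{Ck^{5/2}}$, the density $\rho'=d\mathcal D'/d\gamma$ satisfies*

$$\rho'\le C\sqrt d\;\mathbf 1\{|Y|\le\sqrt d\}\int_{-z_0}^{z_0}\min(g_z,M)\,dz.\tag{A.1}$$

**Lemma A.4 (Designs hide rotations).** *If $\nu$ is a $k$-design on $S^{d-1}$ and $|\phi|\le1$, then*

$$\mathrm{Var}_W\Big(\int\phi(W\theta)\,d\nu(\theta)\Big)\le d^{-2k/5}.$$

**Proof of Theorem 1.1.** Draw $x'\sim\mathcal D'$ and an independent radius $\varrho\sim\chi_d$. Let $\mathcal D$ be the law of $\varrho x'/\|x'\|$. Its direction is a $k$-design, which proves (a).

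*Proof of (b).* Resampling the radius preserves $\gamma$, so it increases neither the divergence nor the maximum density ratio. The bound on $\rho$ thus follows from (A.1).

Let $\mathcal E=\{|Y|\le\sqrt d\}$. Under $\mathbb P_z$, the summands of $Y$ are independent and sub-Gaussian with mean $z$. Hence

$$\mathbb P_z(\mathcal E)\le Ce^{-cdz^2},\qquad \mathbb E_zg_z=(1+z^2\mathbb Eq^2)^d\le e^{Cdz^2k^{3/2}}.\tag{A.2}$$

By (A.1), $\rho'$ is at most the average over $z$ of $B\mathbf 1_{\mathcal E}g_z$, where $B=2C\sqrt d\,z_0=O(\sqrt k)$. The function $t\log(e+t)$ is increasing and convex, so

$$\mathrm{KL}(\mathcal D'\|\gamma)\le C\sqrt d\int_{-z_0}^{z_0}\mathbb E_z[\mathbf 1_{\mathcal E}\log(e+Bg_z)]\,dz.$$

By Cauchy–Schwarz, concavity of $\log^2$ on $[e,\infty)$ and (A.2), this is at most

$$C\sqrt d\int_{\mathbb R}e^{-cdz^2}\big(\log(2k)+dz^2k^{3/2}\big)\,dz\le Ck^{3/2}.$$

The coordinates under $\mathbb P_z$ are independent, centered and sub-Gaussian. Therefore

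$$\mathbb E_{\mathcal D'}\langle v,x'\rangle^{2j}\le C\sqrt d\int_{-z_0}^{z_0}\mathbb P_z(\mathcal E)^{1/2}\big(\mathbb E_z\langle v,x\rangle^{4j}\big)^{1/2}dz\le(Cj)^j.$$

As $\|x'\|^2\ge d/2$, we get $\mathbb E_{\mathcal D}\langle v,x\rangle^{2j}\le(d+2j)^j\min\{1,(Cj/d)^j\}\le(C'j)^j$.

*Proof of (c).* With $(Y,S)$ evaluated at $x'$, the label equals

$$\frac{\varrho\,(\mu d+Y)}{d\sqrt{d+S}}.\tag{A.3}$$

Define the *null law* by averaging the labeled example over $W^\star$. Condition on $(Y,S,\varrho)$ and apply Lemma A.4 and Jensen's inequality. The expectation of any fixed query then has variance at most $d^{-2k/5}$ over $W^\star$. It differs from its null value by more than $d^{-k/10}$ with probability at most $d^{-k/5}$.

Let the oracle return the null value whenever that is allowed. Fix the algorithm's random seed, and let $\hat f$ be its output when all answers are null values. Append the query $\min\{1,d(\hat f(x)-\text{label})^2\}$ to that run. By a union bound, with probability at least $1-2d^{-k/10}$ all null answers are valid. In that case the algorithm outputs $\hat f$.

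Under the null law, $(Y,S)$ is independent of the input. When $\varrho\ge\sqrt d/2$, the slope of (A.3) in $Y$ is at least $1/(3d)$. The density bound on $(Y,S)$ shows that the label is within $\delta/\sqrt d$ of $\hat f(x)$ with probability at most $C\delta+o(1)$. The appended query therefore has null value at least a positive constant $c$. Hence $dL(\hat f)\ge c-d^{-k/10}$. ∎

### A.1 Perturbing One Coordinate

**Proof of Lemma A.1.** We use a maximally flat filter of the kind in Daubechies (1988). With $n=12k$, define

$$H(\omega)=\sum_{l=n}^{2n}\binom{2n}{l}\sin^{2l}(\omega/2)\cos^{4n-2l}(\omega/2)=\sum_{|j|\le2n}\alpha_je^{ij\omega}.$$

The coefficients are real and even in $j$. Since $H(\omega)+H(\pi-\omega)\ge1$, we have $\alpha_0\ge1/2$. The zero of order $2n$ at the origin gives $\sum_j\alpha_jj^l=0$ for $l<2n$.

For complex $\zeta$, we have $|\sin(\zeta/2)|^2+|\cos(\zeta/2)|^2=\cosh(\operatorname{Im}\zeta)$. Thus $|H(\omega+iv)|\le e^{nv^2}$, and Parseval's identity gives $\sum_j\alpha_j^2e^{-2jv}\le e^{2nv^2}$. Averaging over $v\sim\mathcal N(0,1/(8n))$ yields

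$$\sum_j\alpha_j^2e^{j^2/(4n)}\le\sqrt2.\tag{A.4}$$

Let $\delta=(8n)^{-1/2}$, and let $\chi(x)=\alpha_j$ on the cell $|x-j\delta|<\delta/2$. Then $\int\chi p\,dx=0$ whenever $\deg p<2n$. Fejér's identity $|j|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos j\omega}{1-\cos\omega}d\omega$ and $H\ge0$ give

$$I:=\int\chi(x)|x|\,dx=\delta^2\Big(\frac{\alpha_0}4-\frac1{2\pi}\int_{-\pi}^{\pi}\frac{H(\omega)}{1-\cos\omega}\,d\omega\Big)\le-\frac{\delta^2\alpha_0}4\le-\frac{\delta^2}8.$$

Set $q(x)=\sqrt{2\pi}\,e^{x^2/2}\chi(x)/I$. On cell $j$ we have $e^{x^2/2}\le Ce^{j^2/(8n)}$. So (A.4) gives $\|q\|_\infty\le C\delta^{-2}$ and $\mathbb Eq^2\le C\delta^{-3}$. ∎

### A.2 Matching Moments Approximately

**Proof of Lemma A.2.** We first treat the products

$$\Phi(x)=\prod_iP(x_i),\qquad P=1+\sum_{j=1}^{2k}t_jh_{2j},\qquad t\in\mathbb C^{2k},\quad\|t\|^2\le2k/d.$$

We claim that

$$|[F\Phi](y,s)-[\Phi](s)|\le\epsilon:=d^{-1/2}e^{-cA^2k}.\tag{A.5}$$

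For one coordinate, write $X=\xi r(x)+\tau(x^2-1)$ and define

$$a(\xi,\tau)=\mathbb E[Pe^{iX}],\qquad b(\xi,\tau)=\mathbb E[qPe^{iX}],\qquad\phi_z=a+zb.$$

The Fourier transform of $[\Phi](s)$ is $a(0,\tau)^d$. Since $g_zJ_z=\sum_iq(x_i)r(x_i)\prod_{l\ne i}(1+zq(x_l))$, the Fourier transform of $[F\Phi](y,s)$ is

$$-i\,\partial_\xi b\int_{-z_0}^{z_0}d\cdot\phi_z^{d-1}\,dz=-i\,\frac{\partial_\xi b}{b}\big(\phi_{z_0}^d-\phi_{-z_0}^d\big).\tag{A.6}$$

*Step 1: large frequencies.* Put $P_z=P(1+zq)$, so $\|P_z\|_2\le3$. The map $(u_1,u_2)\mapsto(u_1+u_2,u_1^2+u_2^2)$ is at most two-to-one and has Jacobian $2|u_1-u_2|$. Hence $\phi_z^2$ is the Fourier transform of an integrable function $f$ with

$$\int|f|^{6/5}\le C\,\mathbb E\Big[|P_z(x_1)P_z(x_2)|^{6/5}\big||x_1|-|x_2|\big|^{-1/5}\Big]\le C.$$

The last step is Hölder's inequality with exponents $5/3$ and $5/2$. Hausdorff–Young gives $\iint|\phi_z|^{12}\le C$. The same argument for $u\mapsto u^2$ gives $\int|a(0,\tau)|^6d\tau\le C$.

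For real frequencies let $\beta^2=\min(\xi^2+\tau^2,1)$. Then $|\mathbb Ee^{iX}|\le1-c\beta^2$. Near zero this holds because $(r,x^2)$ has a nonsingular covariance. Elsewhere it holds because $(\mathbb Ee^{iX})^2$ is the characteristic function of a density.

Since $1+zq\ge1/2$, the same bound holds for $\mathbb E_ze^{iX}$ with a smaller $c$. Also $\mathbb E_z(P-1)=0$, so $|\mathbb E_z[(P-1)e^{iX}]|\le C\|t\|\beta$. Therefore

$$|\phi_z|\le\exp(-c\beta^2+Ck/d).\tag{A.7}$$

We have $|\partial_\xi b|\le Ck$. By the left side of (A.6), frequencies outside $[-z_0,z_0]^2$ contribute at most

$$Ckdz_0\,e^{Ck}\big(d^{-1}e^{-cA^2k}+e^{-cd}\big)$$

to $[F\Phi]$. Likewise, $|\tau|>z_0$ contributes at most $Ce^{Ck}(d^{-1/2}e^{-cA^2k}+e^{-cd})$ to $[\Phi]$. For large $A$, both are within the error allowed by (A.5).

*Step 2: small frequencies.* Fix a real $|\tau|\le z_0$. Let $Q$ be the square of complex $\xi=u+iv$ with $|u|,|v|\le z_0$.

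The first $10k$ Taylor terms of $e^{i\tau x^2}$, multiplied by $P$, are orthogonal to $q$. On the support of $q$ we have $|\tau|x^2\le Ckz_0\le d^{-1/5}$. Thus $|b(0,\tau)|\le Ckd^{-2k}$. Throughout $Q$,

$$\partial_\xi b=i\,\mathbb E[qrPe^{iX}]=i+O(kz_0)=i+o(1).$$

By Rouché's theorem, $b$ has exactly one zero $\xi_*$ in $Q$, counted with multiplicity. Moreover, $|\xi_*|\le Ckd^{-2k}$, and $|\partial_\xi b/b|\le C/z_0$ on $\partial Q$.

Since $\mathbb E_zP=1$ and $\mathbb E_zX=z\xi$, Taylor expansion on $Q$ gives

$$\phi_z=1+iz\xi-\tfrac12\mathbb EX^2+O(\|t\|z_0)+o(z_0^2).$$

We have $\operatorname{Re}\mathbb EX^2\ge cu^2-v^2$ and $\|t\|\le\sqrt2z_0/A$. Hence

$$\log|\phi_z|\le-zv+v^2/2-cu^2+Cz_0^2/A.$$

For large $A$, it follows that $|\phi_{z_0}|^d\le e^{-cA^2k}$ on the upper half of $\partial Q$. The same bound holds for $|\phi_{-z_0}|^d$ on the lower half. On all of $Q$, $|e^{-i\xi y}|\le e^{A\sqrt k}$.

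Consider

$$I(\tau)=\frac1{2\pi i}\int_{-z_0}^{z_0}e^{-i\xi y}\,\frac{\partial_\xi b}{b}\big(\phi_{z_0}^d-\phi_{-z_0}^d\big)\,d\xi.$$

The integrand is holomorphic by (A.6), so we may move the path to the lower half of $\partial Q$. There the $\phi_{-z_0}$ term contributes $O(e^{-cA^2k})$. Now move the path for the $\phi_{z_0}$ term to the upper half. This crosses the simple pole at $\xi_*$, where $\phi_{z_0}=a$. We obtain

$$I(\tau)=e^{-i\xi_*y}a(\xi_*,\tau)^d+O(e^{-cA^2k})=a(0,\tau)^d+O(e^{-cA^2k}).$$

For the last equality, (A.7) bounds the cost of replacing $\xi_*$ by $0$ by $Cd|\xi_*|e^{Ck}\le d^{-k}$. Multiplying by $e^{-i\tau s}/2\pi$, integrating over $|\tau|\le z_0$ and adding Step 1 proves (A.5).

*Step 3: general polynomials.* Consider the error $[FH_\alpha](y,s)-[H_\alpha](s)$ for $H_\alpha=\prod_ih_{\alpha_i}(x_i)$ with $|\alpha|\le4k$. By symmetry it vanishes unless all $\alpha_i$ are even. It then depends only on the type $\lambda=(n_j)_{j\ge1}$, where $n_j=\#\{i:\alpha_i=2j\}$. Call it $e_\lambda$.

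There are at most $4^k$ types. With $l=\sum_jn_j\le2k$, the number of indices of type $\lambda$ is

$$N_\lambda=\frac{d!}{(d-l)!\prod_jn_j!}\ge2^{-l}\prod_j(d/n_j)^{n_j}.$$

The coefficient of $\prod_jt_j^{n_j}$ in $[F\Phi]-[\Phi]$ is $N_\lambda e_\lambda$. Cauchy's estimate on the torus $|t_j|^2=n_j/d$ gives $N_\lambda|e_\lambda|\le\epsilon\prod_j(d/n_j)^{n_j/2}$. Thus $\sum_\lambda N_\lambda e_\lambda^2\le16^k\epsilon^2$. For large $A$, Cauchy–Schwarz completes the proof. ∎

### A.3 Matching Moments Exactly

**Proof of Lemma A.3.** *Step 1: positivity.* Let $M=e^{CA^2k^{5/2}}$ and

$$F_1=\int_{-z_0}^{z_0}g_zJ_z\,\mathbf 1\{0\le J_z\le2d,\ g_z\le M\}\,dz.$$

Under $\mathbb P_z$, the summands of $J_z$ have mean $1$ and are bounded by $Ck^{3/2}$. By Hoeffding's inequality, Markov's inequality and (A.2), the indicator vanishes with probability at most $2e^{-cd/k^3}+e^{-A^2k}\le3e^{-A^2k}$.

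Let $\Lambda(x)^2$ be the sum of squares of an $L^2(\gamma)$-orthonormal basis of the symmetric polynomials of degree at most $4k$. The symmetrization of any $p$ of this degree is bounded pointwise by $\|p\|_{L^2(\gamma)}\Lambda$. Since $\deg\Lambda^2\le8k$, we have $\mathbb E_z\Lambda^2=\mathbb E\Lambda^2\le4^k$. Cauchy–Schwarz gives

$$\mathbb E\big[|F-F_1|\Lambda\big]\le Cz_0dk^{3/2}2^ke^{-A^2k/2}\le\sqrt d\,e^{-A^2k/3}.$$

By Markov's inequality, $[|F-F_1|\Lambda](y,s)\le d^{-1/2}e^{-A^2k/3}$ on a set $\Omega\subset[-\sqrt d,\sqrt d]^2$ of area at least $3d$. On $\Omega$, Lemma A.2 therefore holds for $F_1$, with a smaller $c$.

Let $\pi(s)=[1](s)$ be the shifted chi-squared density, which is $\Theta(d^{-1/2})$ for $|s|\le\sqrt d$. Disintegrate along $(Y,S)$:

$$\nu:=F_1\mathbf 1_\Omega(Y,S)\,\gamma=\int_\Omega\nu_{y,s}\,\pi(s)\,dy\,ds.$$

Let $\mathsf u_s$ be the uniform probability measure on $\|x\|^2=d+s$. A polynomial of degree at most $4k$ agrees on this sphere with a sum of homogeneous harmonic polynomials. The $L^2(\gamma)$ norm of that sum is at most twice its $L^2(\mathsf u_s)$ norm, because $\mathbb E\|x\|^{2\ell}\le4(d+s)^\ell$ for $\ell\le4k$. Thus, for almost every $(y,s)\in\Omega$,

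$$\Big|\int p\,d\nu_{y,s}-\int p\,d\mathsf u_s\Big|\le e^{-cA^2k}\|p\|_{L^2(\mathsf u_s)}\qquad(\deg p\le4k).\tag{A.8}$$

Now fix $A$ so large that the preceding estimates hold and $e^{-cA^2}\le1/100$.

*Step 2: removing the error.* Suppose $\deg p\le k$ and $\|p\|_{L^2(\mathsf u_s)}=1$. Applying (A.8) and (2.2) to $p^2$ and $p^4$ gives $\int p^2d\nu_{y,s}\ge1/2$ and $\int p^4d\nu_{y,s}\le2\cdot9^k$. By Hölder's inequality, $\int|p|\,d\nu_{y,s}\ge3^{-k}/4$. Consequently,

$$\Big|\int p\,d\mathsf u_s-\int p\,d\nu_{y,s}\Big|\le\frac12\int|p|\,d\nu_{y,s}\qquad(\deg p\le k).\tag{A.9}$$

Consider the subspace of $L^1(\nu)$ of functions $p_{Y,S}(x)$, where $p_{y,s}$ is a polynomial of degree at most $k$ with bounded measurable coefficients. By (A.9), the functional

$$p\mapsto\int_\Omega\Big(\int p_{y,s}\,d\mathsf u_s-\int p_{y,s}\,d\nu_{y,s}\Big)\pi(s)\,dy\,ds$$

is well defined and has norm at most $1/2$. By Hahn–Banach it equals $\int pu\,d\nu$ for some $u$ with $|u|\le1/2$. Averaging over signed permutations makes $u$ symmetric.

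It follows that $(1+u)\nu_{y,s}$ is a $k$-design for almost every $(y,s)\in\Omega$. Set $\mathcal D'=(1+u)\nu/Z$, where $Z=\int_\Omega\pi(s)\,dy\,ds=\Theta(\sqrt d)$. The density of $(Y,S)$ is $\pi\mathbf 1_\Omega/Z\le C/d$, and the definition of $F_1$ gives (A.1). ∎

### A.4 Designs Hide Rotations

**Proof of Lemma A.4.** By (2.1), the variance equals $\sum_{\ell\ge1}\|\phi_\ell\|^2\,\mathbb EG_\ell(t)$, where $t=\langle\theta,\theta'\rangle$ for independent $\theta,\theta'\sim\nu$. The terms with $\ell\le k$ vanish. For $\ell>k$, the second identity in (2.1) gives

$$|G_\ell(t)|\le\mathbb E_\omega\big(t^2+(1-t^2)\omega^2\big)^{k/2}\le2^{k/2-1}(t^k+\mathbb E\omega^k).$$

Since $\nu$ is a design, $\mathbb Et^k\le(k/d)^{k/2}$. Also $\mathbb E\omega^k\le(k/(d-1))^{k/2}$. The variance is therefore at most $(2k/(d-1))^{k/2}\le d^{-2k/5}$. ∎

## B Proof of the Gradient Descent Lower Bound

In this appendix, norms and inner products of functions are in $L^2(\mathcal D)$, where $\mathcal D$ is symmetric and $\rho$ is continuous with $1/C\le\rho\le C$. We use the parameter norm $\|W\|^2=\frac1m\sum_j\|w_j\|^2$, for which the gradient has components $\nabla_jL=m\nabla_{w_j}L$.

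Let $\phi_w(x)=\|w\|\mathrm{ReLU}(\langle w,x\rangle)$ and $\theta_j=w_j/\|w_j\|$. A function $R$ defines a potential $V_R(\theta)=\langle R,\phi_\theta\rangle$ on the unit sphere. With $\nabla V_R$ its spherical gradient, we have $|V_R|+\|\nabla V_R\|\le C\|R\|$. For $R=f_W-f^\star$,

$$\nabla_jL=2\|w_j\|\big(2V_R(\theta_j)\theta_j+\nabla V_R(\theta_j)\big).\tag{B.1}$$

Let $\bar\phi$ be the average of $\phi_\theta$ over the sphere, which is a multiple of $\|x\|$. Let $f_0=s_*^2\bar\phi$ be the projection of $f^\star$ onto $\bar\phi$. Put $R_0=f_0-f^\star$, $L_0=\|R_0\|^2$ and $V_0=V_{R_0}$. The spherical mean of $V_0$ is zero.

Finally, let $p_i=\theta_i^2$ and $P_n=\sum_ip_i^n$. For uniform $\theta$, $\mathbb EP_2\le3/d$ and $\mathbb EP_3\le15/d^2$.

**Lemma B.1 (Symmetric potentials).** *If $R$ is symmetric, then $V_R=v_0+\sum_{n=2}^5v_nP_n+E$ for a constant $v_0$. For $2\le n\le5$, $v_n=\sigma_{2n}\langle R,h_{2n}(x_1)\rangle=O(\|R\|/\sqrt d)$. Moreover,*

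$$|E|\le C\|R\|\Big(\frac{P_2}d+\frac{P_5}{\sqrt d}\Big),\qquad\|\nabla E\|\le C\|R\|\Big(\frac{\sqrt{P_3}}d+\frac{P_5}{\sqrt d}\Big).$$

*In particular,*

$$|V_R-v_0|+\|\nabla V_R\|\le C\|R\|\sqrt{P_3/d}.\tag{B.2}$$

**Lemma B.2 (The distribution).** *For every sufficiently small fixed $\varepsilon>0$, there is a symmetric $\mathcal D$ with the density and Hessian bounds of Theorem 1.3 such that $L_0=\Theta(1/d)$ and $s_*^2=2+o(1)$. The coefficients of $V_0$ satisfy $dv_2=\varepsilon+o(1)$ and $dv_3\ge c$. The constants do not depend on $\varepsilon$.*

We use this distribution from now on. All constants below are independent of $\varepsilon$.

**Lemma B.3 (The trap).** *There are constants $0<\delta<a/2$ and $a\le1/100$ such that, on $\mathcal T=\{\theta:\max_i\theta_i^2\le a\}$, we have $V_0\ge-4\varepsilon/d^2$ and*

$$\operatorname{sign}(\theta_i)\,[\nabla V_0(\theta)]_i\ge\delta/d\qquad\text{whenever }\theta_i^2\ge a-\delta.$$

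**Lemma B.4 (Regularity and sampling).** *We have $\|W\|^2\le C(1+\sqrt{L})$. On any ball of constant radius, $W\mapsto f_W$ is $C$-Lipschitz, $\nabla L$ is continuous, and $-CL^{1/3}\preceq\nabla^2L\preceq C$ wherever all $w_j\ne0$. With probability $1-o(1)$, for all $W$ and $j$,*

$$\|\nabla_j\hat L-\nabla_jL\|\le\zeta(1+\|W\|^2)\|w_j\|,\qquad\zeta:=d^2/\sqrt N\le d^{-3/2}.$$

**Lemma B.5 (The initial stage).** *With probability $1-o(1)$, up to step $t_0=\lceil C\eta^{-1}\log d\rceil$ all directions lie in $\mathcal T$ and $\|W_t\|\le C$. Furthermore, $L(W_{t_0})\le L_0+o(d^{-2})$.*

**Proof of Theorem 1.3.** Write a step as $W\mapsto W-\eta D$, and let $\xi=\nabla\hat L-\nabla L$. Each component of $D$ is either $\nabla_j\hat L$ or zero, so $\langle\nabla L,D\rangle=\|D\|^2-\langle\xi,D\rangle$. If $L(W)\le1$ and $\eta\le c$, Lemma B.4 gives

$$L(W-\eta D)\le L(W)-\tfrac\eta2\|D\|^2+\eta\|\xi\|\|D\|\le L(W)+C\eta\zeta^2.$$

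Over the stated horizon, $\eta t\zeta^2\le d^{-3}$. For the population loss we may take $\zeta=0$. By Lemma B.5, all iterates under consideration after $t_0$ satisfy $L\le L_0+o(d^{-2})$ and $\|W\|\le C$.

Suppose all directions lie in $\mathcal T$, and put $u=f_W-f_0$. Since $R_0\perp f_0$,

$$L(W)=L_0+\|u\|^2+\frac2m\sum_j\|w_j\|^2V_0(\theta_j)\ge L_0+\|u\|^2-\frac{C\varepsilon}{d^2}.\tag{B.3}$$

After $t_0$, this forces $\|u\|\le C\sqrt\varepsilon/d$. By (B.1), the next direction of a neuron at $\theta$ is $(\theta-\eta'\Xi)/\|\theta-\eta'\Xi\|$, where $0\le\eta'\le3\eta$ and

$$\Xi\perp\theta,\qquad\|\Xi-\nabla V_0(\theta)\|\le C\sqrt\varepsilon/d+C\zeta,\qquad\|\Xi\|=o(1).$$

The denominator is at least one. Fix $\varepsilon$ with $C\sqrt\varepsilon\le\delta/2$. By Lemma B.3, a coordinate with $\theta_i^2\ge a-\delta$ cannot increase in absolute value. Every other coordinate moves by $o(1)$, so its square stays below $a$.

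By induction, all directions remain in $\mathcal T$. This gives the bound on the overlaps, and (B.3) gives $L\ge c/d$ both before and after $t_0$. ∎

### B.1 Symmetric Potentials

**Proof of Lemma B.1.** Expanding $\rho R$ in Hermite polynomials gives

$$V_R(\theta)=\sum_{n\ge0}\sigma_{2n}\langle T_{2n},\theta^{\otimes2n}\rangle,\qquad\sum_n\|T_{2n}\|_F^2\le C\|R\|^2.$$

Each tensor is invariant under signed permutations.

The terms with $n\le5$ are combinations of monomial symmetric polynomials in $p$. A Hermite coefficient involving $l$ coordinates is repeated at least $\binom dl$ times, so it is $O(\|R\|d^{-l/2})$. The terms with $l\le1$ give a constant and $\sum_{n=2}^5v_nP_n$.

Each term with $l\ge2$ is $O(\|R\|/d)$ times a fixed polynomial in $P_2,\dots,P_5$. Such a polynomial is a constant plus $O(P_2)$, and its gradient is $O(\sqrt{P_3})$. We include all constants in $v_0$.

For $n\ge6$, replace $\theta^{\otimes2n}$ by its average over a random signed permutation $g$. With $t=\langle\theta,g\theta\rangle$, this average has squared norm $\mathbb E_gt^{2n}$. Its derivative along a unit tangent vector $v$ has squared norm

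$$\mathbb E_g\big[2nt^{2n-1}\langle v,gv\rangle+2n(2n-1)t^{2n-2}\langle v,g\theta\rangle\langle\theta,gv\rangle\big]\le Cn\,\mathbb E_gt^{10}.$$

Here we used $|\langle v,g\theta\rangle\langle\theta,gv\rangle|\le1-t^2$ and $t^{2n-12}(1-t^2)\le1/(n-5)$. By Cauchy–Schwarz, the sum over $n\ge6$ and its gradient are at most $C\|R\|(\mathbb E_gt^{10})^{1/2}$.

Apply Khintchine's inequality to the signs, and then average over the permutation $\pi$:

$$\mathbb E_gt^{10}\le C\,\mathbb E_\pi\Big(\sum_ip_ip_{\pi(i)}\Big)^5\le C\sum_{l=1}^5\ \sum_{\substack{n_1+\dots+n_l=5\\ n_j\ge1}}d^{-l}\prod_jP_{n_j}^2\le C\Big(\frac{P_5^2}d+\frac{P_2^2}{d^2}\Big).$$

The last step uses $P_1=1$ and $P_2\ge1/d$. The stated bounds follow because $P_n\le P_2\le\sqrt{P_3}$ for $n\ge2$. ∎

### B.2 Reversing the Potential

**Proof of Lemma B.2.** Let $\psi(x)=|x|-\mu(1+x^2)/2$. Write $\psi=\psi_4h_4+\psi_6h_6+\psi_{>6}$, where $\psi_j=2\sigma_j$. For a small constant $\beta>0$, the function $g=\psi_4h_4+(1+\beta)\psi_6h_6+\frac12\psi_{>6}$ satisfies

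$$\mathbb Eg=0,\quad\mathbb E[gh_4]=\psi_4,\quad\mathbb E[gh_6]=(1+\beta)\psi_6,\quad\mathbb Eg^2<\mathbb E[g\psi].$$

These are finitely many linear conditions and one open condition in $L^2$. By density, we may take $g$ to be even, smooth and compactly supported instead.

Write $Z_f=d^{-1/2}\sum_if(x_i)$. Choose an even smooth $\varphi$ that equals $Bt^2$ on $[-1,1]$, is nondecreasing on $[0,\infty)$, and is eventually constant. By flattening it slowly, we also ensure $\varphi''\ge-1/(4\|g'\|_\infty^2)$. For $\lambda\in[0,1]$, set

$$\rho\propto\exp(-\lambda\varphi(Z_g)).$$

Then $\rho$ is bounded above and below, uniformly in $d$ and $\lambda$. Since $\|\nabla Z_g\|\le\|g'\|_\infty$, the Hessian

$$\nabla^2U=I+\lambda\varphi''(Z_g)\nabla Z_g\nabla Z_g^\top+\lambda\varphi'(Z_g)d^{-1/2}\operatorname{diag}(g''(x_i))$$

lies between $I/2$ and $CI$.

Let $\kappa(\lambda)$ be the factor by which tilting with $e^{-\lambda\varphi}$ multiplies the variance of $\mathcal N(0,\mathbb Eg^2)$. It is continuous, $\kappa(0)=1$, and $\kappa(1)\to0$ as $B\to\infty$. Fix $B$ large. For every small $\varepsilon$, we can then choose $\lambda$ with

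$$(1-\kappa)\frac{\mathbb E[g\psi]}{\mathbb Eg^2}=1+\varepsilon',\qquad\varepsilon'=\frac{\varepsilon}{2\sigma_4^2}.$$

For centered $f_1,f_2\in L^4$, the central limit theorem, uniform integrability and evenness of $\varphi$ give

$$\mathbb E_{\mathcal D}Z_{f_1}\to0,\qquad\langle Z_{f_1},Z_{f_2}\rangle\to\mathbb E[f_1f_2]-(1-\kappa)\frac{\mathbb E[f_1g]\,\mathbb E[f_2g]}{\mathbb Eg^2}.\tag{B.4}$$

The definition of $\psi$ gives

$$f^\star=\mu\|x\|/\sqrt d+Z_\psi/\sqrt d+\tfrac\mu2\big(\|x\|/\sqrt d-1\big)^2,$$

and the last term has norm $O(1/d)$. By (B.4), $\langle Z_\psi,\|x\|/\sqrt d\rangle\to0$. Hence $\|\sqrt dR_0+Z_\psi\|\to0$, and $L_0=\Theta(1/d)$. Since $\bar\phi=(1+o(1))\mu\|x\|/(2\sqrt d)$, we also have $s_*^2\to2$. Finally,

$$dv_n=\sigma_{2n}\langle\sqrt dR_0,Z_{h_{2n}}\rangle\to\sigma_{2n}\big((1+\varepsilon')\mathbb E[gh_{2n}]-\psi_{2n}\big).$$

This equals $\varepsilon$ for $n=2$ and is at least $2\beta\sigma_6^2$ for $n=3$. ∎

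**Proof of Lemma B.3.** Take $a=1/(n_0+1/2)$ for a large integer constant $n_0\ge100$. On $\mathcal T$ we have $P_4,P_5\le aP_3$. Lemma B.1 therefore gives

$$d(V_0-v_0)\ge(\varepsilon-o(1))P_2+(c-Ca)P_3\ge0.$$

On the whole sphere, $d(V_0-v_0)\le(\varepsilon+o(1))P_2+CP_3$. Averaging this inequality gives $v_0\ge-4\varepsilon/d^2$, which proves the first claim.

For the second, put $\Gamma(p)=d\sum_{n=2}^52nv_np^{n-1}$. Since $P_5\le a^4$ on $\mathcal T$,

$$d[\nabla V_0]_i=\theta_i\sum_lp_l\big(\Gamma(p_i)-\Gamma(p_l)\big)+O(a^4)+o(1).\tag{B.5}$$

On $[0,a]$ we have $cp\le\Gamma'(p)\le C$, so $\Gamma(a)-\Gamma(p)\ge ca(a-p)$. As $\sum_lp_l=1$, our choice of $a$ gives

$$\sum_lp_l(a-p_l)\ge\frac a2\sum_l\min(p_l,a-p_l)\ge\frac a2\operatorname{dist}(1,a\mathbb Z)=\frac{a^2}4.$$

If $p_i\ge a-\delta$, the product of (B.5) with $\operatorname{sign}(\theta_i)$ is thus at least $ca^{7/2}-C\delta-Ca^4-o(1)$. With $\delta=a^4$ and $n_0$ large, this is at least $\delta$. ∎

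### B.3 Regularity and the Initial Stage

**Proof of Lemma B.4.** The norm bound follows from $\mathbb E_{\mathcal D}f_W\ge c\|W\|^2$. We have

$$\nabla_w\phi_w=\|w\|\mathbf 1\{\langle\theta,x\rangle>0\}(I+\theta\theta^\top)x,$$

which gives the Lipschitz bound and the continuity of $\nabla L$.

The Hessian of $L$ is the sum of a positive semidefinite part of norm $O(1)$ and a block diagonal part. The blocks are $2\nabla_w^2\langle R,\phi_w\rangle$, with $R=f_W-f^\star$ held fixed. Along a unit vector $v$, this second derivative is

$$O(\|R\|)+\sqrt{2/\pi}\;\mathbb E\big[\rho R\langle v,x\rangle^2\mid\langle\theta,x\rangle=0\big].$$

The function $R$ is $C$-Lipschitz. Comparing the hyperplane with a slab of width $b\le1$ gives

$$\mathbb E[R^2\mid\langle\theta,x\rangle=0]^{1/2}\le C(\|R\|/\sqrt b+b).$$

Taking $b=\min(1,\|R\|^{2/3})$ bounds each block by $CL^{1/3}$.

For sampling, consider the functions $\mathrm{ReLU}(\langle\theta',x\rangle)\mathbf 1\{\langle\theta,x\rangle>0\}\langle v,x\rangle$ indexed by unit vectors. They are products from three VC-subgraph classes of dimension $O(d)$, with envelope $\|x\|^2$. Their uniform entropy at relative scale $b$ is $O(d\log(2/b))$. The expected supremum of their sampling errors is therefore at most $C\sqrt{d/N}\,(\mathbb E_{\mathcal D}\|x\|^4)^{1/2}\le Cd^{3/2}/\sqrt N$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

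The residual is a signed combination of unit ReLUs with total absolute weight at most $\|W\|^2+2$. Markov's inequality gives the claim. ∎

**Proof of Lemma B.5.** Since $m\le e^{cd}$, a union bound shows that, with probability $1-o(1)$, every initial neuron has $\|w_j\|^2\le2$ and $\|\theta_j\|_\infty^2\le a/2$.

Put $e=f_{W_0}-\bar\phi$. It has mean zero and $\mathbb E\|e\|^2\le C/m$. By (B.2), $\langle R_0,e\rangle$ has variance at most $Cd^{-4}/m$. Since $m\ge d^3$, Markov's inequality gives, with probability $1-o(1)$,

$$\|e\|\le d^{-1.4},\qquad|\langle R_0,e\rangle|\le d^{-3},\qquad\frac1m\sum_j\frac{P_3(\theta_j)}d\le d^{-2.8}.$$

For $1\le s\le s_*$, the residual at $sW_0$ is $R^{(s)}+s^2e$, where $R^{(s)}=(s^2-s_*^2)\bar\phi+R_0$ is symmetric and has norm $O(1)$. The spherical mean of its potential is $(s^2-s_*^2)\|\bar\phi\|^2$. Equations (B.1) and (B.2) give

$$\big\|\nabla L(sW_0)-4\|\bar\phi\|^2(s^2-s_*^2)sW_0\big\|\le Cd^{-1.4}.\tag{B.6}$$

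Define $s_0=1$ and $s_{t+1}=s_t+4\eta\|\bar\phi\|^2(s_*^2-s_t^2)s_t$. For $\eta\le c$ this sequence increases, and $0\le s_*-s_t\le e^{-c\eta t}$.

We show by induction that $\Delta_t=\|W_t-s_tW_0\|\le d^{-1.3}$ for $t\le t_0$. While this holds, the segment between $W_t$ and $s_tW_0$ satisfies

$$\sqrt L\le\ell_t:=C(e^{-c\eta t}+d^{-1/2}).$$

Each neuron's norm grows by a factor of at most $1+C\eta\ell_t$ per step. All norms thus remain bounded by a constant, and no truncation occurs. Lemma B.4 and (B.6) give

$$\Delta_{t+1}\le(1+C\eta\ell_t^{2/3})\Delta_t+C\eta d^{-1.4}.$$

Since $\eta\sum_{t\le t_0}\ell_t^{2/3}=O(1)$, we get $\Delta_{t+1}\le Cd^{-1.4}\log d$. This closes the induction.

The residual at $W_t$ is within $O(d^{-1.3})$ of $R^{(s_t)}$. By (B.2), each direction moves $O(\eta/\sqrt d)$ per step, and hence $o(1)$ in total. All directions stay in $\mathcal T$.

Finally, $\|W_{t_0}-s_*W_0\|\le2d^{-1.3}$, and

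$$L(s_*W_0)=L_0+2s_*^2\langle R_0,e\rangle+s_*^4\|e\|^2=L_0+O(d^{-2.8}).$$

The Hessian bound and (B.6) give $L(W_{t_0})\le L_0+O(d^{-2.6})$. ∎

**Remark B.6.** The residual $R_0$ can be computed from $\|x\|$ and the label. By symmetry, $\mathbb E_{\mathcal D}[R_0x^{\otimes4}]$ equals $\alpha\sum_i(w_i^\star)^{\otimes4}$ plus a known rotation-invariant tensor. Here

$$\alpha=\langle R_0,x_1^4-3x_1^2x_2^2\rangle=\sqrt{24}\,v_2/\sigma_4+O(d^{-3/2}),$$

so $|\alpha|=\Theta(1/d)$ for our fixed $\varepsilon$. Orthogonal tensor decomposition therefore recovers the target directions to any inverse polynomial accuracy in polynomial time.

## C Proof of the Matching Upper Bound

**Proof of Proposition 1.2.** Let $p_D$ be the degree-$D$ truncation of the Chebyshev series of $|u|$ on $[-1,1]$. The $j$th coefficient is $O(j^{-2})$. The error therefore has supremum $O(1/D)$ and squared integral $O(D^{-3})$. Outside the interval, $|p_D(u)|\le C(2|u|)^D$.

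Put $R=B\sqrt D$ for a large constant $B$. Split $|u|-Rp_D(u/R)$ as $e_1+e_2$, supported on $|u|\le R$ and $|u|>R$ respectively. Then

$$|e_1|\le CD^{-1/2},\qquad\mathbb Ee_1^2\le CD^{-3/2}.$$

Let $C_0$ be the constant in (b). If $D$ is a large multiple of $k+\log d$, the moment bound gives

$$\mathbb E_{\mathcal D}e_2(x_i)^2\le CR^2(4C_0/B^2)^D\le d^{-2}.$$

Define $T=d^{-1/2}D^{3/4}\sum_i(e_1(x_i)-\mathbb Ee_1)$. Bernstein's inequality gives $\gamma(|T|>t)\le2e^{-ct^2}$ for $t^2\le d/\sqrt D$. Apply the entropy inequality

$$\mathbb E_{\mathcal D}G\le\mathrm{KL}(\mathcal D\|\gamma)+\log\mathbb Ee^G$$

to a small multiple of $\min(T^2,d/\sqrt D)$. This bounds the expectation of that minimum by $Ck^{3/2}$. Since $T^2\le Cd\sqrt D$, the rest of $\mathbb E_{\mathcal D}T^2$ is at most $Cd\sqrt D\exp(Ck^{5/2}-cd/\sqrt D)=o(1)$.

Hence the polynomial $\mathbb Ee_1+\frac1d\sum_iRp_D(\langle w_i^\star,x\rangle/R)$ has loss at most

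$$C(k/D)^{3/2}/d+2d^{-2}\le\varepsilon/(2d)$$

for a suitable $D=O_\varepsilon(k+\log d)$.

Its monomial coefficients have $\ell_1$ norm $d^{O(D)}$. The loss is a convex quadratic in these coefficients, specified by $d^{O(D)}$ expectations of functions with second moments $d^{O(D)}$. After truncation at $d^{O(D)}$, one query of tolerance $d^{-O(D)}$ estimates each expectation to accuracy $d^{-CD}$, for any required constant $C$. The estimated quadratic is then uniformly within $\varepsilon/(4d)$ of the loss on this $\ell_1$ ball. Its minimizer over the ball has loss at most $\varepsilon/d$. ∎
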